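# Diffeomorphic IA-JKO: Solving the Abreu Equation Behind an Inertial JKO Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicitly accelerated JKO scheme (IA-JKO) was designed so that each step can be realized by a continuous normalizing flow. This requires the step to be a diffeomorphism, which has so far been assumed. We show that with momentum the step solves a fourth-order equation, a weighted singular Abreu equation with natural boundary conditions. We solve this problem in every dimension. Consequently, on a smooth bounded convex domain, every IA-JKO step is a $C^\infty$ diffeomorphism, however large the momentum. The main tools are two global estimates for the linearized Monge–Ampère operator with its conormal boundary condition, one of which is independent of the potential. On $\mathbb R^d$ there is a sharp threshold. A step with Lipschitz momentum from a density with tails $e^{-|x|^a}$ is a diffeomorphism of $\mathbb R^d$ if $a\ge1$. For each $a<1$, the underdamped scheme with a Gaussian target can turn a smooth positive prior into a compactly supported density, at every step size.

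## 1 Introduction

The JKO scheme (Jordan et al., 1998) minimizes a free energy by a sequence of Wasserstein proximal steps. Anonymous (2027) added momentum to it in order to discretize the accelerated flow of Wang & Li (2022). Their first scheme pushes the current density along the momentum, and this map may fold. Their second scheme, IA-JKO, instead looks for a Brenier map close to the extrapolated one. The aim is a step that a continuous normalizing flow (CNF) can represent.

A CNF with a smooth Lipschitz velocity field generates a diffeomorphism. A Brenier map between two densities is only invertible almost everywhere: it may collapse segments, jump, or miss part of the space. Anonymous (2027) excludes these defects by assuming two-sided Hessian bounds on the unknown potential (Assumption 8 there). The optimality condition behind their training loss rests on this assumption.

The classical JKO argument does not supply such bounds. Without momentum, the new log-density is an explicit function of a Kantorovich potential, so it is Lipschitz on a bounded domain and Caffarelli's theory applies. With momentum and $d\ge2$, this identity is replaced by an elliptic equation whose coefficients are the unknown Hessian. The density and the map must therefore be estimated together. We study the following question.

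> *Is an IA-JKO step a diffeomorphism, even when the extrapolation that it replaces folds?*

**Contributions.**

- We identify the step with a natural boundary value problem for a weighted singular Abreu equation and solve it in all dimensions. On a smooth bounded convex domain, the whole IA-JKO chain consists of diffeomorphisms, with no assumption on the iterates (Theorem 1).
- For the linearized Monge–Ampère operator with its conormal condition, we prove an oscillation bound that is independent of the potential. We also prove a Hölder estimate up to the boundary that needs only determinant bounds (Theorem 2).
- On $\mathbb R^d$, we show that exponential decay of the density is the sharp threshold for a step to be a diffeomorphism. With heavier tails, the scheme started from rest can create vacuum (Theorems 3 and 4).

## 2 Related Work

**JKO and inertial schemes.** Positivity and regularity of the classical step are known (Santambrogio, 2015, Section 8.3; Lee, 2014). Cavalletti et al. (2019) use a related inertial minimization over monotone maps for gas dynamics. Anonymous (2027) proves existence and uniqueness of the IA-JKO step, and derives a weak optimality condition under the Hessian assumption. For the momentum $u(x)=-2x$, the step is a variant of the moment measure problem (Cordero-Erausquin & Klartag, 2015; Santambrogio, 2016), whose solutions can have bounded support.

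**Abreu equations.** The equation of Abreu (1998) comes from toric Kähler geometry. Feng & Székelyhidi (2011) solved it on the torus. Singular versions, with second derivatives on the right-hand side, approximate variational problems with a convexity constraint (Le, 2020; 2023), following Carlier & Radice (2019). The closest work is Kim et al. (2022), which solves singular Abreu equations in all dimensions; see also Gu & Le (2025). We use its change of unknown, which absorbs the singular term. Those works prescribe the potential and its Hessian determinant on the boundary. In our problem neither is given, so boundary values cannot be used to start the estimates.

**Linearized Monge–Ampère equations.** Interior Hölder estimates are due to Caffarelli & Gutiérrez (1997), with drifts treated by Maldonado (2014) and Le (2018). The conormal problem appears in the stability theory of optimal transport (Caja-Lopez et al., 2026; González-Sanz et al., 2026). To our knowledge, earlier pointwise estimates up to the boundary for this problem require continuous densities, which is what we have to prove. Our argument borrows sliding paraboloids (Cabré, 1997; Savin, 2007; Le, 2018), their combination with Moser's logarithmic estimate (Maldonado, 2014), and the use of the Brascamp–Lieb inequality for Brenier potentials (Delalande & Mérigot, 2023).

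## 3 Preliminaries

**Setting.** The domain $\Omega$ is either $\mathbb R^d$ or a bounded convex open set with smooth boundary and outer normal $n$. Smooth means $C^\infty$. We write $\iota$ for the identity, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $T_{\rho\to\nu}$ for the Brenier map. The free energy is $E(\nu)=\int V\,d\nu+\mathrm{Ent}(\nu)$, where $\mathrm{Ent}(\nu)=\int\nu\log\nu$.

**Definition 1** (IA-JKO; Anonymous, 2027). Given steps $\tau_k>0$ and frictions $\alpha_k\ge0$, put $\beta_k=(1+\alpha_k\tau_k)^{-1}$ and $s_k=\beta_k\tau_k^2$. Starting from $\rho_0$ and $u_0=0$, let

$$\rho_{k+1}=\operatorname*{arg\,min}_{\nu\in\mathcal P_2(\Omega)}\Big\{E(\nu)+\frac1{2s_k}\|T_{\rho_k\to\nu}-\iota-u_k\|^2_{L^2(\rho_k)}\Big\},$$

$$M_k=T_{\rho_k\to\rho_{k+1}},\qquad u_{k+1}=\beta_{k+1}\frac{\tau_{k+1}}{\tau_k}\,(\iota-M_k^{-1}).$$

**Assumption 1** (Target and steps). The potential $V\in C^\infty(\overline\Omega)$ has bounded Hessian, $\nabla^2V\succeq\lambda I$ for some $\lambda\in\mathbb R$, and $1+\lambda s_k>0$ for all $k$.

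This assumption is in force throughout. For convex $V$ it does not restrict the step size.

**A single step.** Drop the index $k$, and set

$$G(y)=V(y)+\frac{|y|^2}{2s},\qquad b=\frac{\iota+u}{s},\qquad \kappa=\lambda+\frac1s>0.$$

Up to a constant, the objective is

$$J(\nu)=\int G\,d\nu+\mathrm{Ent}(\nu)-\int b\cdot T_{\rho\to\nu}\,d\rho. \tag{1}$$

It is $\kappa$-convex along generalized geodesics with base $\rho$, so it has at most one minimizer (Anonymous, 2027, Proposition 7).

## 4 Regularity of the IA-JKO Step

### 4.1 The step as an Abreu equation

Take as unknowns a convex potential $\phi$ and the function $w=\log\nu+G$. With $T=\nabla\phi$ and $\nu=e^{w-G}$, consider the system

$$\begin{aligned}
\nu(T)\det\nabla^2\phi&=\rho\ \text{ in }\Omega, & T(\Omega)&=\Omega,\\
\nabla\cdot\big(\rho\,[\nabla w\circ T-b]\big)&=0\ \text{ in }\Omega,\qquad & [\nabla w\circ T-b]\cdot n&=0\ \text{ on }\partial\Omega.
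\end{aligned} \tag{2}$$

**Proposition 1** (Optimality system). *Let $\Omega$ be bounded, and let $\rho>0$ and $b$ be smooth on $\overline\Omega$. If $\phi,w\in C^\infty(\overline\Omega)$ solve (2) with $\phi$ convex, then $\nu$ is the unique minimizer of (1).*

The proof is in Appendix A. Eliminating $w$ gives the weighted singular Abreu equation

$$\nabla\cdot\nabla\cdot\big(\rho\,(\nabla^2\phi)^{-1}\big)=-\nabla\cdot\big(\rho\,[\nabla G(\nabla\phi)-b]\big). \tag{3}$$

When $u=0$, the second line of (2) is solved by $w=\phi^*/s+\text{const}$. This explains why the classical step is only a second-order problem.

### 4.2 Bounded convex domains

**Theorem 1** (Every step is a diffeomorphism). *Let $\Omega$ be bounded. For every positive probability density $\rho\in C^\infty(\overline\Omega)$ and every $u\in C^\infty(\overline\Omega;\mathbb R^d)$, system (2) has a solution $\phi,w\in C^\infty(\overline\Omega)$ with $\nabla^2\phi\succ0$ on $\overline\Omega$.*

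*Consequently, if $\rho_0$ is smooth and positive on $\overline\Omega$, then so is every IA-JKO iterate $\rho_k$. Every $M_k$ is a smooth diffeomorphism of $\overline\Omega$, and $c_kI\preceq DM_k\preceq C_kI$ for some constants $0<c_k\le C_k$.*

No smallness is required of $u$, so $\iota+u$ may fold arbitrarily and may leave $\Omega$. The maps $T_t=(1-t)\iota+tM_k$ are embeddings. Hence $M_k$ is the time-one map of the smooth velocity field $(M_k-\iota)\circ T_t^{-1}$, defined on $T_t(\overline\Omega)$.

Theorem 1 rests on a linear result. For a function $f$ on the target domain, define

$$\mathcal Lf=\rho^{-1}\nabla\cdot(\rho\,\nabla f\circ T)\ \text{ in }\Omega,\qquad \mathcal Nf=(\nabla f\circ T)\cdot n\ \text{ on }\partial\Omega.$$

**Theorem 2** (Global estimates for the linearized operator). *Let $\Omega,\Omega^*$ be smooth convex domains of diameter at most $R$, each containing a ball of radius $2r$. Let $\rho$ be a smooth positive probability density on $\overline\Omega$ with $|\nabla\log\rho|\le L$. Let $\phi\in C^\infty(\overline\Omega)$ satisfy $\nabla^2\phi\succ0$, with $T=\nabla\phi$ mapping $\overline\Omega$ onto $\overline{\Omega^*}$. Suppose that $f\in C^\infty(\overline{\Omega^*})$ satisfies $|\mathcal Lf|\le1$ and $|\mathcal Nf|\le1$. Then:*

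1. *$\operatorname{osc}f\le C(d,r,R,L)$, independently of $\phi$.*
2. *If $\max\det\nabla^2\phi\le\Lambda\min\det\nabla^2\phi$, then $|f(y)-f(y')|\le C|y-y'|^\theta$ on $\overline{\Omega^*}$. Here $C$ and $\theta\in(0,1)$ depend only on $d,r,R,L,\Lambda$.*

Applied to $w$, part 1 bounds the new density above and below before anything is known about the map. Part 2 then makes that density Hölder continuous, and the regularity theory of optimal transport takes over.

### 4.3 The whole space

**Theorem 3** (One step on $\mathbb R^d$). *Let $\Omega=\mathbb R^d$, and let $u$ be smooth and Lipschitz, with any Lipschitz constant. Let $\rho=e^{-U}$ be a smooth probability density such that, for some $C_0>0$ and $a\ge1$,*

$$|\nabla U(x)|\le C_0\langle x\rangle^{a-1},\qquad x\cdot\nabla U(x)\ge C_0^{-1}\langle x\rangle^a-C_0. \tag{4}$$

*Then (1) has a smooth, everywhere positive minimizer $\nu$. The map $T_{\rho\to\nu}$ is a smooth diffeomorphism of $\mathbb R^d$ onto $\mathbb R^d$, and the differential equations in (2) hold classically.*

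**Remark 1.** The field $s[\nabla w\circ T-b]$ is the residual $r_k$ of Anonymous (2027). In the settings of Theorems 1 and 3, their identity $\nabla\cdot(\rho_kr_k)=0$ therefore holds without their Assumption 8.

Theorems 1–3 are proved in Appendix B.

## 5 Vacuum Formation

The condition $a\ge1$ is needed even for the momentum that the scheme generates itself.

**Theorem 4** (Sharp tail threshold). *Let $\Omega=\mathbb R^d$, $V(x)=|x|^2/2$, and $\rho_0\propto\exp(-\sum_i\langle x_i\rangle^a)$ with $a>0$. Run IA-JKO with any constant step $\tau>0$ and any constant friction $\alpha\in[0,2)$.*

1. *If $a\ge1$, every $M_k$ is a smooth diffeomorphism of $\mathbb R^d$.*
2. *If $a<1$, some iterate $\rho_{k_*}$ has compact support. One can take $k_*$ to be the first index with $p_k<0$, where*

$$(1+s)p_{k+1}=(1+\beta)p_k-\beta p_{k-1},\qquad p_{-1}=p_0=1. \tag{5}$$

*As $\tau\to0$, the time $k_*\tau$ tends to the first positive zero of the solution of $\ddot p+\alpha\dot p+p=0$ with $p(0)=1$ and $\dot p(0)=0$.*

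In case 2, no homeomorphism of $\mathbb R^d$ pushes $\rho_0$ to $\rho_{k_*}$. Thus no stack of Lipschitz CNFs represents the exact scheme, and reducing the step does not help. These data satisfy Assumptions 1–3 of Anonymous (2027), so their Assumption 8 does not follow from those three.

The proof is in Appendix C. It also shows that Theorem 3 is false for every $a\in(0,1)$.

## 6 Conclusion

Momentum turns the JKO step into a fourth-order problem. On a smooth bounded convex domain, its solution is nevertheless always a diffeomorphism. On the whole space, the same holds for a step with Lipschitz momentum under the tail condition (4), while heavier tails allow vacuum.

Two questions remain. Our constants depend on the step and its data, and we claim no uniformity as $\tau\to0$. On $\mathbb R^d$, we have not shown that the hypotheses of Theorem 3 pass from one step to the next for a general target.

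## AI Use Statement

This paper, including its proofs, was written by an AI system. It contains no numerical experiments.

## A Derivation of the Optimality System

Write $A=\nabla^2\phi\succ0$. Suppose that $T=\nabla\phi$ maps $\overline\Omega$ onto $\overline{\Omega^*}$, and let $n^*$ be the outer normal of $\Omega^*$. Composing a defining function of $\Omega$ with $T^{-1}$ shows that $A^{-1}n(x)$ is a positive multiple of $n^*(Tx)$. Since $\Omega^*$ is convex, for $x\in\partial\Omega$ we get

$$n(x)\cdot n^*(Tx)>0,\qquad (Tx-y)\cdot A^{-1}n(x)\ge0\quad\text{for all }y\in\overline{\Omega^*}. \tag{6}$$

The cofactor matrix $\operatorname{cof}A=(\det A)A^{-1}$ is divergence free. If $\nu(T)\det A=\rho$, then $\rho A^{-1}=\nu(T)\operatorname{cof}A$, and hence

$$\nabla\cdot(\rho A^{-1})=\rho\,(\nabla\log\nu)\circ T. \tag{7}$$

Substituting (7) into (2) gives (3).

*Proof of Proposition 1.* Let $\tilde\nu$ be a competitor with finite entropy. Its Brenier potential $\tilde\phi$ can be taken convex on $\mathbb R^d$ with $\nabla\tilde\phi\in\overline\Omega$. Let $\tilde A$ be its almost everywhere Hessian, and put $\xi=\nabla\tilde\phi-T$. The Jacobian equation $\tilde\nu(\nabla\tilde\phi)\det\tilde A=\rho$ holds almost everywhere (McCann, 1997). By concavity of $\log\det$,

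$$\mathrm{Ent}(\tilde\nu)-\mathrm{Ent}(\nu)=-\int\log\det(A^{-1}\tilde A)\,d\rho\ge-\int\operatorname{tr}\big(A^{-1}(\tilde A-A)\big)\,d\rho.$$

Mollify $\tilde\phi$, and let $\xi_\varepsilon=\nabla\tilde\phi_\varepsilon-T$. The gradient $\nabla\tilde\phi_\varepsilon$ still takes values in $\overline\Omega$. Integrate by parts using (7). The boundary term is nonpositive by (6), so

$$\int\operatorname{tr}(A^{-1}D\xi_\varepsilon)\,d\rho\le-\int(\nabla\log\nu)(T)\cdot\xi_\varepsilon\,d\rho.$$

The left integrand is at least $-d$, and $\nabla^2\tilde\phi_\varepsilon\to\tilde A$ almost everywhere. Fatou's lemma therefore gives

$$\mathrm{Ent}(\tilde\nu)-\mathrm{Ent}(\nu)\ge\int(\nabla\log\nu)(T)\cdot\xi\,d\rho.$$

Since $\nabla^2G\succeq\kappa I$, it follows that

$$J(\tilde\nu)-J(\nu)\ge\int(\nabla w\circ T-b)\cdot\xi\,d\rho+\frac\kappa2\int|\xi|^2d\rho.$$

The first integral vanishes by (2), because $\xi$ is the gradient of a Lipschitz function. ∎

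## B Proofs

### B.1 Quoted regularity results

Let $j\ge0$ be an integer and $\theta\in(0,1)$.

**(R1) Transport maps.** Let $\Omega$ be a smooth bounded convex domain, and let $\log\rho,\log\nu\in C^{j,\theta}(\overline\Omega)$. Then $T_{\rho\to\nu}$ is a diffeomorphism of $\overline\Omega$. It and its inverse are bounded in $C^{j+1,\theta}$ in terms of $\Omega,j,\theta$ and the norms of the log-densities. For $j=0$, see Caffarelli (1992; 1996) and Chen et al. (2021, Theorem 1.1). Higher $j$ follow from Schauder theory for oblique problems.

**(R2) Conormal problems.** On such a domain, let a uniformly positive definite matrix field $\mathsf A$ and a vector field $\mathsf b$ be of class $C^{j,\theta}(\overline\Omega)$. There is a function $F$, unique up to a constant, with $\int(\mathsf A\nabla F-\mathsf b)\cdot\nabla\xi=0$ for all $\xi\in H^1(\Omega)$. Its gradient is bounded in $C^{j,\theta}(\overline\Omega)$ in terms of the data (Lieberman, 2013).

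**(R3) Interior estimates.** Let $\psi$ be smooth and convex on a bounded convex domain, constant on its boundary, and satisfy $|\log\det\nabla^2\psi|\le C$. Then $\psi$ has interior $C^{1,\theta}$ bounds for some $\theta>0$. It has interior $C^{2,\theta}$ bounds if the determinant is bounded in $C^\theta$. These are Caffarelli's theorems; see Figalli (2017, Chapter 4). Moreover, bounded solutions of

$$\operatorname{tr}\big((\nabla^2\psi)^{-1}\nabla^2v\big)+\mathsf b\cdot\nabla v=g$$

with $\mathsf b$ and $g$ bounded have interior Hölder bounds (Le, 2018, Theorem 1.1; see Kim et al., 2022, Section 3). The constants depend only on $d$, the stated bounds, the inner and outer radii of the domain, and the distance to its boundary.

### B.2 Contact points and a Poincaré inequality

Sections B.2–B.5 use the setting of Theorem 2. Fix a ball $B_{2r}(\bar x)\subset\Omega$. The density $\rho$ lies between positive constants depending only on $d,r,R,L$.

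Write $\psi=\phi^*$, $\hat f=f\circ T$, and $|\xi|_*^2=A^{-1}\xi\cdot\xi$. Then $\nabla f\circ T=A^{-1}\nabla\hat f$. Define

$$\delta(z,x)=\phi(z)-\phi(x)-Tx\cdot(z-x)=\phi(z)+\psi(Tx)-z\cdot Tx\ \ge0,$$

$$\Delta(z,x)=\delta(z,x)+\delta(x,z)=(z-x)\cdot(Tz-Tx)\ \le R^2.$$

**Lemma 1** (Contact points). *Let $f$ be smooth, $M>0$, and $z\in\Omega$. Let $x$ be a local minimum point of $\hat f+M\delta(z,\cdot)$ relative to $\overline\Omega$.*

1. *If $x\in\partial\Omega$, then $\mathcal Nf(x)+M(x-z)\cdot n(x)\le0$.*
2. *If $x\in\Omega$, then $\sigma:=d+M^{-1}\mathcal Lf(x)+\nabla\log\rho(x)\cdot(x-z)\ge0$.*
3. *Let $Z,\Gamma$ be Borel sets. If every $z\in Z$ has such a point $x\in\Gamma\cap\Omega$ with $\sigma\le\sigma_0$, then $|Z|\le(\sigma_0/d)^d|\Gamma|$.*

*Proof.* The point $y=Tx$ locally minimizes $f(y)+M(\psi(y)-z\cdot y)$. If $x\in\partial\Omega$, then $-n(x)$ points into $\Omega^*$ at $y$, by (6). This gives part 1.

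At an interior point we have $z=\Theta(x)$, where $\Theta=\iota+M^{-1}\nabla f\circ T$. We also have $A^{-1}+M^{-1}\nabla^2f(y)\succeq0$. Hence

$$D\Theta(x)=\big(A^{-1}+M^{-1}\nabla^2f(y)\big)A$$

has nonnegative real eigenvalues. Its trace is $\sigma$, because $\mathcal Lf=\operatorname{tr}(\nabla^2f(y)A)+\nabla\log\rho\cdot\nabla f(y)$ and $\nabla f(y)=M(z-x)$. This gives part 2, and also $0\le\det D\Theta(x)\le(\sigma/d)^d$. Part 3 follows from the area formula on $\Gamma\cap\{|\det D\Theta|\le(\sigma_0/d)^d\}$. ∎

**Lemma 2** (Poincaré inequality). *Let $S\subset\overline\Omega$ be convex, with $\delta(\cdot,x_0)\le H$ on $S$ for some $x_0\in\overline\Omega$. Then every $F\in C^1(\overline S)$ satisfies*

$$\min_{c_0\in\mathbb R}\int_S|F-c_0|^2dx\le eH\int_S|\nabla F|_*^2\,dx.$$

*Proof.* For a probability measure proportional to $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\succ0$, the inequality of Brascamp & Lieb (1976) states that $\operatorname{Var}F\le\mathbb E[(\nabla^2\Phi)^{-1}\nabla F\cdot\nabla F]$. Take $\Phi=\delta(\cdot,x_0)/H$. It has values in $[0,1]$ and Hessian $A/H$. ∎

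### B.3 The oscillation bound

*Proof of Theorem 2, part 1.* Put $\omega=\operatorname{osc}f$ and $M=2/r$. For $z\in B_r(\bar x)$, let $x$ minimize $\hat f+M\delta(z,\cdot)$ over $\overline\Omega$. Every boundary point $x'$ satisfies $(x'-z)\cdot n(x')\ge r$, so $x$ is interior by Lemma 1. Moreover,

$$\hat f(x)\le\min f+MR^2,\qquad \sigma\le d+r/2+LR.$$

Apply part 3 of Lemma 1, and repeat the argument for $-f$. We obtain

$$|\{\hat f\le\min f+MR^2\}|\ge c,\qquad|\{\hat f\ge\max f-MR^2\}|\ge c.$$

Thus $\int_\Omega|\hat f-c_0|^2\ge c\,(\omega-2MR^2)_+^2$ for every constant $c_0$. On the other hand, integration by parts gives

$$\int_\Omega\rho\,|\nabla\hat f|_*^2=-\int_\Omega\rho\,(\hat f-\min f)\,\mathcal Lf+\int_{\partial\Omega}\rho\,(\hat f-\min f)\,\mathcal Nf\le C\omega.$$

Here we used that the perimeter of a convex set is bounded in terms of its diameter. Lemma 2 with $S=\Omega$ and $H=R^2$ now yields $(\omega-2MR^2)_+^2\le C\omega$. Hence $\omega\le C$. ∎

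### B.4 Geometry of sections up to the boundary

In Sections B.4 and B.5, assume $\max\det A\le\Lambda\min\det A$, and allow constants to depend on $\Lambda$. The next lemma belongs to the boundary theory of Caffarelli (1992; 1996). We prove it in the form that we need.

**Lemma 3.** *There is $K=K(d,\Lambda)\ge2$ such that, for all $x,x',x_0\in\overline\Omega$:*

- *(a) $\Delta(x,x')\le K\delta(x,x')$;*
- *(b) $\Delta(x,x')\le2K\big(\delta(x,x_0)+\delta(x',x_0)\big)$;*
- *(c) $|x-x'|+|Tx-Tx'|\le C\Delta(x,x')^{1/K}$.*

*Proof.* **(a)** Extend $\phi$ to $\mathbb R^d$ as the supremum of its tangent planes. All its subgradients lie in $\overline{\Omega^*}$, so its Monge–Ampère measure is $\mu=\mathbf 1_\Omega\det A\,dx$. Assume $x\ne x'$, and subtract the tangent plane at $x'$. Put

$$x_t=x'+t(x-x'),\qquad g(t)=\phi(x_t),\qquad h=\delta(x,x').$$

Then $g\ge0$ on $\mathbb R$, $g\le h$ on $[0,1]$, and $g(t)\ge(t-1)\Delta(x,x')$.

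Let $N=d^{3/2}$, $\epsilon=1/(2N+1)$, $t_0=1-\epsilon$, and $p=x_{t_0}$. By Caffarelli (1992), there is an affine function $\ell$ with $\ell(p)=\phi(p)+2h$ such that $Z=\{\phi<\ell\}$ is bounded and has barycenter $p$. By John's lemma, after an affine change of variables we have $B_1(p)\subset Z\subset B_N(p)$. This change preserves $\delta$, $\Delta$ and $\Lambda$.

Write $\{t:x_t\in Z\}=(t_-,t_+)$. The ratio $(t_+-t_0)/(t_0-t_-)$ lies in $[1/N,N]$. Since $\ell(x_{t_-})\ge0$ and $\ell(p)\le3h$,

$$(t_+-1)\Delta(x,x')\le g(t_+)=\ell(x_{t_+})\le3(N+1)h.$$

It therefore suffices to prove $t_+-1\ge c(d,\Lambda)$.

We may assume $t_+<1+\epsilon$. Then $t_0-t_-<2N\epsilon=t_0$, so $t_-\in(0,1)$. It follows that $\ell(x_{t_-})=g(t_-)\le h<\ell(p)$. Thus $\ell$ increases along the line, and $(\ell-\phi)(x)\ge h$. In particular, $x\in Z$.

The concave function $\ell-\phi$ is positive on $Z$ and equals $2h$ at $p$, so it is at most $2(N+1)h$. Its slope on $Z'=(Z+p)/2$ is therefore at most $Ch$, which gives $\mu(Z')\le Ch^d$. Since $\Omega$ is convex and $p\in\overline\Omega$, we have $|Z\cap\Omega|\le2^d|Z'\cap\Omega|$. Hence $\mu(Z)\le Ch^d$. Aleksandrov's maximum principle gives

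$$h^d\le\big((\ell-\phi)(x)\big)^d\le C_d\,(\operatorname{diam}Z)^{d-1}\operatorname{dist}(x,\partial Z)\,\mu(Z),$$

so $\operatorname{dist}(x,\partial Z)\ge c$. Finally, $\operatorname{dist}(x,\partial Z)\le(t_+-1)|x-x'|$ and $\epsilon|x-x'|=|x-p|\le N$. This proves (a).

**(b)** Let $m=(x+x')/2$. By (a),

$$\Delta(x,x')=2\Delta(x,m)+2\Delta(x',m)\le2K\big(\delta(x,m)+\delta(x',m)\big).$$

The last bracket equals $\delta(x,x_0)+\delta(x',x_0)-2\delta(m,x_0)$.

**(c)** For $z\in\Omega$, put $z_t=x'+t(z-x')$ and $g(t)=\delta(z_t,x')$. Then $tg'(t)=\Delta(z_t,x')$. By (a),

$$g(t)=\Delta(z_t,x')-\delta(x',z_t)\le(1-1/K)\,tg'(t).$$

Hence $g(t)\le R^2t^{K/(K-1)}$ on $[0,1]$.

We may assume $h:=\Delta(x,x')\in(0,1]$. Take $t=h^{1-1/K}$. Then $\delta(z_t,x')\le R^2h$, and (b) gives $\delta(z_t,x)\le Ch$. Therefore

$$t\,\big|(z-x')\cdot(Tx-Tx')\big|=\big|\delta(z_t,x')-\delta(z_t,x)+\delta(x',x)\big|\le Ch.$$

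Letting $z$ range over $B_{2r}(\bar x)$ gives $|Tx-Tx'|\le Ch^{1/K}$. Exchanging $\phi$ and $\psi$ gives the bound on $|x-x'|$. ∎

### B.5 The Hölder estimate

Fix $x_0\in\overline\Omega$. Let $S_h=\{x\in\overline\Omega:\delta(x,x_0)<h\}$ and $Q=11K^3$. By convexity, $|S_{2Qh}|\le(2Q)^d|S_h|$.

**Lemma 4** (Growth). *There are constants $h_0,c,C>0$ with the following property. Let $h\le h_0$ and $\gamma>0$. Suppose that $|\mathcal Lf|\le1$, $|\mathcal Nf|\le1$, $\hat f\ge0$ on $S_{2Qh}$, and $|S_h\cap\{\hat f\ge\gamma\}|\ge|S_h|/2$. Then $\hat f\ge c\gamma-Ch^{1/K}$ on $S_h$.*

*Proof.* **Removing the boundary data.** Put $H=2Qh$. By Lemma 3, $|x-x_0|+|Tx-Tx_0|\le Ch^{1/K}$ on $S_H$. Choose $h_0\le1$ so that this is at most $r$. Define

$$v(y)=f(y)+r^{-1}(x_0-\bar x)\cdot(y-Tx_0)+C_1h^{1/K}.$$

For $x\in S_H\cap\partial\Omega$ we have $(x_0-\bar x)\cdot n(x)\ge2r-r=r$. If $C_1$ is large, then on $S_H$,

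$$\mathcal Nv\ge0,\qquad|\mathcal Lv|\le C,\qquad\hat f+h\le\hat v\le\hat f+Ch^{1/K}. \tag{8}$$

**A set where $v$ is small.** Fix $x_1\in S_h$, and put $m=\hat v(x_1)$ and $M=m/h\ge1$. For $z\in S_h\cap\Omega$, let $x$ minimize $\hat v+M\delta(z,\cdot)$ over $\overline{S_H}$. Lemma 3(b) gives $\delta(z,x_1)\le4Kh$. Comparing $x$ with $x_1$, we get

$$\hat v(x)\le(1+4K)m,\qquad\delta(z,x)\le(1+4K)h.$$

Parts (a) and (b) of Lemma 3 then give

$$\delta(x,x_0)\le2K\big(\delta(x,z)+\delta(x_0,z)\big)\le2K^2(2+4K)h<Qh.$$

So $x\in S_{Qh}$, and $x$ is a local minimum point relative to $\overline\Omega$. It is interior by Lemma 1, because at a boundary point $\mathcal Nv\ge0$ and $(x-z)\cdot n>0$. Also $\sigma\le C$, because $M\ge1$. Part 3 of Lemma 1 gives

$$\big|S_{Qh}\cap\{\hat v\le(1+4K)m\}\big|\ge c|S_h|. \tag{9}$$

**A logarithmic estimate.** Let $\chi=(1-\delta(\cdot,x_0)/H)_+$ and $Y=(\operatorname{cof}A)(T-Tx_0)$. Then $\nabla\cdot Y=d\det A$, and $Y\cdot n\ge0$ by (6). Hence

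$$H\int_\Omega|\nabla\chi|_*^2\det A=-\int_\Omega Y\cdot\nabla\chi\le d\int_\Omega\chi\det A.$$

It follows that $\int|\nabla\chi|_*^2\le d\Lambda|S_H|/H$.

Multiply $\rho\,\mathcal Lv$ by $\chi^2/\hat v$ and integrate by parts. The boundary term is nonnegative by (8). Young's inequality and $\hat v\ge h$ give

$$\int\rho\,\chi^2|\nabla\log\hat v|_*^2\le4\int\rho\,|\nabla\chi|_*^2+2\int\rho\,\chi^2\,\frac{\mathcal Lv}{\hat v}\le\frac{C|S_h|}{h}.$$

Since $\chi\ge1/2$ on $S_{Qh}$, Lemma 2 provides a number $c_0$ with

$$\int_{S_{Qh}}|\log\hat v-c_0|^2\le C|S_h|.$$

By (9), $c_0\le\log m+C$. Since $\hat v\ge\gamma$ on half of $S_h$, we also have $\log\gamma\le c_0+C$. Thus $m\ge c\gamma$, and (8) finishes the proof. ∎

*Proof of Theorem 2, part 2.* Let $\omega(h)=\operatorname{osc}_{S_h}\hat f$. One of the functions $\hat f-\inf_{S_{2Qh}}\hat f$ and $\sup_{S_{2Qh}}\hat f-\hat f$ is at least $\omega(2Qh)/2$ on half of $S_h$. Lemma 4 gives

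$$\omega(h)\le(1-c/2)\,\omega(2Qh)+Ch^{1/K}\qquad(h\le h_0).$$

Iterating this inequality (Gilbarg & Trudinger, 2001, Lemma 8.23) and using part 1, we get $\omega(h)\le Ch^\theta$. The constants do not depend on $x_0$. The claim follows from $\delta(x,x_0)\le R\,|Tx-Tx_0|$. ∎

### B.6 Solvability on bounded domains

*Proof of Theorem 1.* Let $\mathcal X$ be the space of functions in $C^{0,1/2}(\overline\Omega)$ with zero mean. For $w\in\mathcal X$, let $\nu\propto e^{w-G}$, $T=T_{\rho\to\nu}$, and $A=DT$. Let $F$ solve (R2) with $\mathsf A=\rho A^{-1}$ and $\mathsf b=\rho b$. Define $\mathcal Kw=F\circ T^{-1}$, normalized to have zero mean.

By (R1) and (R2), $\mathcal K$ maps bounded subsets of $\mathcal X$ to bounded subsets of $C^{1,1/2}$, so it is compact. It is also continuous. Indeed, if $w_i\to w$, the same bounds make the corresponding $T_i$, $T_i^{-1}$ and $F_i$ precompact in $C^1$. Uniqueness in the two problems identifies their limits.

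Suppose that $w=t\mathcal Kw$ with $t\in[0,1]$. By (R1) and (R2), $w\in C^{j,1/2}$ implies $w\in C^{j+1,1/2}$. So $w$ and $T$ are smooth, and

$$\mathcal Lw=t\rho^{-1}\nabla\cdot(\rho b),\qquad\mathcal Nw=t\,b\cdot n.$$

The right-hand sides are bounded independently of $t$ and $w$. We now obtain three uniform bounds in turn.

1. Part 1 of Theorem 2 bounds $\operatorname{osc}w$. Hence $\det A=\rho/\nu(T)$ lies between fixed positive constants.
2. Part 2 of Theorem 2 then bounds $w$ in $C^{0,\theta}$.
3. (R1) and (R2) with this $\theta$ bound $w$ in $C^{1,\theta}$, and therefore in $\mathcal X$.

The Leray–Schauder theorem (Gilbarg & Trudinger, 2001, Theorem 11.3) gives a fixed point of $\mathcal K$. After adding a constant so that $\int e^{w-G}=1$, it is a smooth solution of (2). By Proposition 1, it is the IA-JKO step.

The new density is smooth and positive on $\overline\Omega$. The new momentum is a multiple of $\iota-T^{-1}$, so it is smooth on $\overline\Omega$. Induction on $k$ completes the proof. ∎

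### B.7 Solvability on the whole space

*Proof of Theorem 3.* By (4), $c|x|-C\le U\le C\langle x\rangle^a$. So $\rho$ has finite entropy and an exponential moment.

Let $\rho^j$ be the normalized restriction of $\rho$ to the ball $B_j$. Let $\phi^j,w^j$ be the solution on $B_j$ given by Theorem 1, with corresponding $T^j,\psi^j,\nu^j$ and objective $J^j$. Normalize $\phi^j(0)=0$, so that $\psi^j\ge0$ and $\psi^j(T^j0)=0$. All constants below are independent of $j$, for $j$ large.

**Integral bounds.** We have $J^j(\nu^j)\le J^j(\rho^j)\le C$. We also have $\kappa|y|^2/4-C\le G(y)\le C\langle y\rangle^2$, and $t(\log t)_-\le t|y|+e^{-|y|}$ for $t\ge0$. With Cauchy–Schwarz for the term containing $b$, these give $\int(|y|^2+|\log\nu^j|)\,d\nu^j\le C$. Hence

$$\int\big(|T^j|^2+|w^j\circ T^j|\big)\,d\rho^j\le C. \tag{10}$$

By convexity, $\phi^j$ and $T^j$ are bounded on each fixed ball, uniformly in $j$.

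**A pointwise bound on $w^j$.** By (2) and (4),

$$|\mathcal Lw^j|=|\nabla\cdot b-\nabla U\cdot b|\le C\langle x\rangle^a,\qquad|\mathcal Nw^j|\le Cj.$$

Fix a sign. For $z\in\overline B_1$, let $x$ minimize $\pm w^j\circ T^j+M\delta(z,\cdot)$ over $\overline B_j$. On $\partial B_j$ we have $(x-z)\cdot n\ge j-1$. So $x$ is interior if $M$ is a large constant. Lemma 1 then gives

$$0\le\sigma\le d+\frac CM\langle x\rangle^a-\frac1{C_0}\langle x\rangle^a+C_0+C_0\langle x\rangle^{a-1}.$$

For large $M$, this forces $|x|\le C$ and $\sigma\le C$. The set of these minimum points is thus a compact subset of a fixed ball, and its measure is at least $c$.

By (10), one such point $x_*$, with corresponding $z_*$, satisfies $|w^j(T^jx_*)|\le C$. Its minimality gives

$$\pm w^j(y)+M\big(\phi^j(z_*)+\psi^j(y)-z_*\cdot y\big)\ge-C\qquad(y\in B_j).$$

Using both signs, we conclude that

$$|w^j(y)|\le M\big(\psi^j(y)+|y|\big)+C. \tag{11}$$

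**No vacuum.** Fix a ball $B$ containing all the points $T^j0$. By (11), $\nu^j\ge c_B\,e^{-M\psi^j}$ on $B$. For a small $c>0$, the exponential moment of $\rho$ gives

$$\int e^{c|\nabla\psi^j|}\,d\nu^j=\int e^{c|x|}\,d\rho^j\le C.$$

Hence $F^j=(c|\nabla\psi^j|-M\psi^j)_+$ satisfies $\int_Be^{F^j}\le C_B$. Moreover,

$$|\nabla\log(1+\psi^j)|\le(M+F^j)/c.$$

This gradient is therefore bounded in $L^{2d}(B)$. Since $\psi^j(T^j0)=0$, Morrey's inequality bounds $\psi^j$ on $B$. By convexity and (11), the functions $\nabla\psi^j$, $w^j$ and

$$\log\det\nabla^2\psi^j=w^j-G-\log\rho^j(\nabla\psi^j) \tag{12}$$

are locally bounded on $\mathbb R^d$, uniformly in $j$.

**Smooth convergence.** Since $\phi^j\le C$ on $B_1$, we have $\psi^j(y)\ge|y|-C$. For each fixed $H$, the sets $\{\psi^j<H\}$ are therefore uniformly bounded. They contain any given ball once $H$ is large. On these sets,

$$\operatorname{tr}\big((\nabla^2\psi^j)^{-1}\nabla^2w^j\big)-\nabla U(\nabla\psi^j)\cdot\nabla w^j=(\nabla\cdot b-\nabla U\cdot b)(\nabla\psi^j). \tag{13}$$

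By (R3), $w^j$ and $\nabla\psi^j$ have uniform local Hölder bounds. By (12) and (R3), $\psi^j$ then has uniform local $C^{2,\theta}$ bounds. Equations (12) and (13) are now locally uniformly elliptic, and Schauder estimates bound all derivatives.

Along a subsequence, $\psi^j\to\psi$ and $w^j\to w$ in $C^\infty_{\rm loc}(\mathbb R^d)$, with $\nabla^2\psi\succ0$. Thus $\nabla\psi$ is an injective local diffeomorphism. It is onto, because for each $x$ the points $T^jx$ are bounded and $\nabla\psi^j(T^jx)=x$.

Put $T=(\nabla\psi)^{-1}$ and $\nu=e^{w-G}$. Then $T^j\to T$ pointwise, the differential equations in (2) hold, and $\nu=T_\sharp\rho$. By (10), $\nu\in\mathcal P_2(\mathbb R^d)$.

**Minimality.** The first two terms of $J^j(\nu^j)$ sum to $\int w^je^{w^j}e^{-G}$. The integrand is at least $-e^{-1}e^{-G}$, so Fatou's lemma applies. The third term converges, by (10), the local bounds on $T^j$, and $b\in L^2(\rho)$. Hence $J(\nu)\le\liminf J^j(\nu^j)$.

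Let $J(\tilde\nu)<\infty$, and let $\tilde\nu^j$ be the normalized restriction of $\tilde\nu$ to $B_j$. The optimal plans from $\rho^j$ to $\tilde\nu^j$ converge weakly, with their second moments, to the optimal plan from $\rho$ to $\tilde\nu$. The function $b(x)\cdot y$ is continuous with quadratic growth. Together with dominated convergence in the other two terms, this gives $J^j(\tilde\nu^j)\to J(\tilde\nu)$. Since $J^j(\nu^j)\le J^j(\tilde\nu^j)$, we obtain $J(\nu)\le J(\tilde\nu)$. ∎

## C IA-JKO Vacuum

*Proof of Theorem 4.* **Reduction to one dimension.** Suppose that $\rho_k$ is a product measure and that $u_k$ acts coordinatewise. Up to a constant, the objective of a competitor $\nabla\tilde\phi$ with almost everywhere Hessian $\tilde A$ is

$$\int\big[G(\nabla\tilde\phi)-b\cdot\nabla\tilde\phi-\log\det\tilde A\big]\,d\rho_k.$$

Hadamard's inequality gives $-\log\det\tilde A\ge-\sum_i\log\tilde A_{ii}$. On almost every line parallel to the $i$-th axis, $\partial_i\tilde\phi$ is nondecreasing, with almost everywhere derivative $\tilde A_{ii}$. By Fubini's theorem, the objective is at least the sum of the one-dimensional minima. The product of the one-dimensional steps attains this sum. So we may take $d=1$.

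**The quantile equation.** Let $X_k:(0,1)\to\mathbb R$ be the nonincreasing function that pushes Lebesgue measure to $\rho_k$. Set $X_{-1}=X_0$ and

$$Y=(\iota+u_k)\circ X_k=(1+\beta)X_k-\beta X_{k-1}.$$

The step exists (Anonymous, 2027, Proposition 2), and $X=X_{k+1}$ minimizes

$$\int_0^1\Big(\frac{1+s}2X^2-YX-s\log|X'|\Big)\,dm$$

over nonincreasing functions in $L^2(0,1)$. Here $X'$ is the almost everywhere derivative. Define

$$P(m)=\frac1s\int_0^m\big((1+s)X-Y\big).$$

For $\vartheta\in C_c(0,1)$, perturb $X(m)$ by $\varepsilon\int_{(m,1)}\vartheta\,d|DX|$. This multiplies the measure $DX$ by $1+\varepsilon\vartheta$, so it is admissible for small $\varepsilon$ of either sign. Differentiating at $\varepsilon=0$ gives $P\,|DX|=dm$ as measures.

In particular, $1/P=|X'|$ almost everywhere, so $1/P$ is positive almost everywhere and locally integrable. Since $P$ is locally Lipschitz, it has no zero in $(0,1)$. Hence $X\in C^1$ and $X'=-1/P<0$. By induction, every $X_k$ is smooth. So $M_k=X_{k+1}\circ X_k^{-1}$ is a diffeomorphism between the ranges of $X_k$ and $X_{k+1}$.

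By uniqueness, $X(1-m)=-X(m)$. It remains to decide whether $X$ is bounded as $m\to0$. Regard all functions as functions of $t=\log(1/m)$, and put $\bar F(t)=\int_0^\infty F(t+t')e^{-t'}dt'$. For $t\ge\log2$,

$$\dot X=\frac{s}{(1+s)\bar X-\bar Y}>0,\qquad\bar X\ge X\ge0. \tag{14}$$

Since $-\log\rho_0((x,\infty))\sim x^a$, we have $X_0(t)\sim t^q$ with $q=1/a$.

**The case $a\ge1$.** Suppose that $Y=O(t)$, so that $\bar Y=O(t)$. By (14), for a large $C$ and all large $t$, we have $\dot X\le1$ wherever $X\ge Ct$. Hence $X=O(t)$. The denominator in (14) is then $O(t)$, so $\dot X\ge c/t$ and $X\to\infty$. By induction, every $X_k$ is $O(t)$ and has range $\mathbb R$. This proves part 1.

**The case $a<1$.** Now $q>1$. Suppose that $Y/t^q\to(1+s)p$ for some $p\in\mathbb R$. Then $\bar Y/t^q$ has the same limit.

If $p<0$, then (14) gives $\dot X=O(t^{-q})$. This is integrable, so $X$ is bounded.

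If $p\ge0$, we claim that $X/t^q\to p$. Fix $\varepsilon>0$. For large $t$, (14) gives $\dot X\le1$ wherever $X\ge(p+\varepsilon)t^q$. Thus $X\le(p+\varepsilon)t^q+t+C_\varepsilon$, and both $X/t^q$ and $\bar X/t^q$ have upper limit at most $p$. The denominator in (14) is positive, so $\bar X/t^q\to p$. Since $X$ is increasing in $t$,

$$\bar X(t-1)\le(1-e^{-1})X(t)+e^{-1}\bar X(t).$$

This gives $\liminf X/t^q\ge p$ and proves the claim.

By induction, $X_k/t^q\to p_k$ for all $k<k_*$, with $p_k$ as in (5), and $X_{k_*}$ is bounded. The index $k_*$ is finite. Indeed, the characteristic polynomial of (5) has discriminant

$$(1+\beta)^2-4\beta(1+s)=\beta^2\tau^2(\alpha^2-4)<0,$$

so the nonzero sequence $p_k$ changes sign.

Finally, (5) is the implicit Euler scheme for $\ddot p+\alpha\dot p+p=0$ with $p(0)=1$ and $\dot p(0)=0$. It converges uniformly on bounded time intervals, and the first positive zero of $p$ is simple. This gives the limit of $k_*\tau$. ∎

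**Sharpness of Theorem 3.** Take $d=1$, $V(x)=x^2/2$, $u(x)=-2x$, and $\rho\propto e^{-\langle x\rangle^a}$ with $0<a<1$. The inequalities (4) hold with this $a$, and $Y=-X_0$. The case $p<0$ above shows that the new density has compact support, for every $s>0$.
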